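\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
{\theorembodyfont{\rmfamily}
\newtheorem{definition}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\bigskip}
\newcommand{\sub}[1]{\lfloor #1\rfloor}

\begin{document}

\title{On the number of levels that egalitarian values need to be approximately stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how many levels a level structure must have for an egalitarian value to be approximately in the core. For convex games the answer is the inverse Ackermann function $\alpha(n)$ of the number of players, up to one level. Every convex game has a level structure of height $\alpha(n)$ for which, under the equal surplus division value of Hu and Li, no coalition gains more than a fraction $o(1)$ of the surplus by leaving, as $n\to\infty$. In some convex games, for every level structure of height $\alpha(n)-2$, a coalition gains a fraction $1-o(1)$, under this value and under three other egalitarian values. We also show that, in a zero-monotonic game, height $\alpha(n)+1$ suffices for the value of Hu and Li to approximate any core allocation that gives each player a small share of the surplus.
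\end{abstract}

\section{Introduction}

Large organizations often share costs or benefits in rounds: an amount is split equally among divisions, then among the departments of each division, and so on down to the individuals. Such a procedure is easy to explain and to audit, but some group may find that it does better alone. Whether this happens depends on how the divisions and departments are drawn, and on how many rounds there are.

The procedure with one round corresponds to the equal division value and to the equal surplus division value of Driessen and Funaki (1991). Nested groups are modelled by the level structures of Owen (1977) and Winter (1989). Alonso-Meijide et al. (2020) study egalitarian values with two rounds, that is, for games with a priori unions, and Hu and Li (2021) define an equal surplus division value with any number of rounds. Alonso-Meijide et al. (2024) characterize four egalitarian values for level structures, called LED, LESD$^1$, LESD$^2$ and LESD$^3$; the value of Hu and Li is LESD$^2$. They take the level structure as given. Stability appears only informally, in their example of a parking area, where one proposal is judged hard to accept for two owners. Indeed, it charges them 144.5 euros for a service that they could buy for 128.

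In a convex game all marginal vectors are in the core (Shapley, 1971), so Winter's value is stable for every level structure. However, it may depend on exponentially many worths, whereas the four egalitarian values use only the worths of the unions. Heitzig (2026) lets the players themselves form nested agreements that share a surplus, and asks whether the grand coalition is reached. We know of no earlier work on the number of rounds that approximate stability requires.

In this paper we let the level structure be chosen once the game is known, and we determine that number for convex games. Fix $\varepsilon\in(0,1)$, and require that under LESD$^2$ no coalition gain more than a fraction $\varepsilon$ of the total surplus by leaving. For all large $n$, the least number of rounds with which this can be achieved in every convex $n$-player game is $\alpha(n)-1$ or $\alpha(n)$, where $\alpha$ is the inverse Ackermann function (Theorem~\ref{th:main}). Thus no fixed number of rounds is enough, and a tolerance of 99\% saves at most one round over a tolerance of 1\%. The lower bound holds for all four values. The upper bound rests on a result that does not need convexity: in a zero-monotonic game, every core allocation with small individual shares of the surplus is close to the LESD$^2$-value for some level structure with $\alpha(n)+1$ rounds (Theorem~\ref{th:cover}).

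Our proofs borrow three ideas. The vectors in the lower bound are modelled on the repeated averages of Banach space theory, introduced by Argyros et al. (1998), who also point out their Ackermann growth. The recursion in the upper bound is of the kind used for other inverse Ackermann bounds, as in Alon et al. (2008). To treat players with large shares we use a rounded form of the principal sequence of partitions (Narayanan, 1991), built by successive mergers as in Chan et al. (2017), with an accounting similar to that of the obligation rules for spanning tree problems (Tijs et al., 2006). All the arguments are given in full.

Section~\ref{sec:example} shows on an example what a good level structure has to do. Section~\ref{sec:model} recalls the four values and defines our measure of instability. Section~\ref{sec:bounds} contains the theorems and their proofs, and Section~\ref{sec:remarks} discusses their hypotheses.

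\section{An example}\label{sec:example}

A network is shared by 2 large firms with 100 units of traffic each, 20 medium firms with 10 units each and 200 small firms with one unit each. A group of firms with total traffic $\tau$ can obtain a benefit of $\tau^2/600$, so all the firms together obtain 600. Paying each firm its own traffic is stable, because $\tau\geq\tau^2/600$. Call this allocation the target, and call $\tau-\tau^2/600$ the slack of the group.

Suppose that the firms are grouped into unions. Each union receives its own benefit plus an equal part of what remains, and it distributes this amount among its members by the same rule. Consider four designs.
\begin{itemize}
\item Design 1 has no unions, so there is a single round.
\item Design 2 has two unions, each with half of the firms of each size.
\item Design 3 has a union of the large firms, a union of the medium firms and ten unions of twenty small firms.
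\item Design 4 has three unions, one for each size.
\end{itemize}
Table~\ref{table1} gives the payoffs. The large and medium firms together can obtain $266.67$, so they reject the first three designs. The fourth design reproduces the target.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Large & Medium & Small & All large and medium firms\\ \hline
Design 1 & 19.20 & 2.70 & 2.54 & 92.46\\ \hline
Design 2 & 19.20 & 2.70 & 2.54 & 92.46\\ \hline
Design 3 & 52.50 & 5.25 & 1.95 & 210\\ \hline
Design 4 & 100 & 10 & 1 & 400\\ \hline
\end{tabular}
\end{center}
\caption{Payoffs under the four designs}
\label{table1}
\end{table}

Design 4 works for two reasons: its unions have equal slack, which fails in Design 3, and the members of each union are alike, which fails in Design 2. When there are very many sizes of firms, the two requirements conflict. Unions with as much slack as the largest firms may then have to mix many sizes, so that the original problem reappears inside them and calls for another round. Our results say how often this can happen.

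\section{Egalitarian values and their instability}\label{sec:model}

A TU-game is a pair $(N,v)$, where $N$ is a set of $n$ players, $v:2^N\to\mathbb{R}$ and $v(\emptyset)=0$. For $x\in\mathbb{R}^N$ we write $x(S)=\sum_{i\in S}x_i$ and $\|x\|=\sum_{i\in N}|x_i|$. The excess of $S$ at $x$ is $v(S)-x(S)$. The core consists of the vectors $x$ with $x(N)=v(N)$ at which no excess is positive. The surplus of the game is
$$\sigma(v)=v(N)-\sum_{i\in N}v(i).$$
The game is zero-normalized if $v(i)=0$ for all $i$, and zero-monotonic if $v(S\cup i)\geq v(S)+v(i)$ whenever $i\notin S$. It is convex if $v(S)+v(T)\leq v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq N$. Convex games are superadditive, and superadditive games are zero-monotonic.

A level structure of \emph{height} $d\geq1$ is a sequence $\mathcal{L}=\{\mathcal{C}_0,\ldots,\mathcal{C}_d\}$ of partitions of $N$, each refining the next, where $\mathcal{C}_0$ consists of the singletons and $\mathcal{C}_d=\{N\}$. Consecutive partitions may coincide. The height is the number of rounds of division; it is $k+1$ in the notation of Alonso-Meijide et al. (2024), and a priori unions have height two. We view $\mathcal{L}$ as a rooted tree with one node for each union of each level. The children of $C\in\mathcal{C}_l$ are the members of $\mathcal{C}_{l-1}$ contained in $C$, and $\sub{C}$ denotes the set of these children.

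For a leaf $\{i\}$, let $w^{\{i\}}$ be the $i$-th unit vector. For an internal node $C$, put
$$w^C=\frac{1}{|\sub{C}|}\sum_{B\in\sub{C}}w^B,\qquad \Delta(C)=v(C)-\sum_{B\in\sub{C}}v(B).$$
The probability vector $w^C$ describes how one unit given to $C$ reaches the players through successive equal splits. The symbols $w^N$ and $\Delta(N)$ refer to the root.

\begin{definition}\label{def:values}
(Hu and Li, 2021; Alonso-Meijide et al., 2024.) The four egalitarian values of $(N,v,\mathcal{L})$ are
\begin{align*}
LED&=v(N)\,w^N,\\
LESD^1&=\sum_{C\in\mathcal{C}_{d-1}}v(C)\,w^C+\Delta(N)\,w^N,\\
LESD^2&=\sum_{i\in N}v(i)\,w^{\{i\}}+\sum_{C\text{ internal}}\Delta(C)\,w^C,\\
LESD^3&=\sum_{i\in N}v(i)\,w^{\{i\}}+\sigma(v)\,w^N.
\end{align*}
\end{definition}

The formula for LESD$^2$ makes sense for any rooted tree whose leaves are the players, each node being identified with the set of leaves below it. The result does not change when nodes with one child are inserted or removed. Hence any such tree of height at most $d$ can be turned into a level structure of height $d$ with the same LESD$^2$-value. This value is efficient and linear in $v$, and it equals $z$ in the additive game $S\mapsto z(S)$. When $\sigma(v)>0$ we may therefore study it after normalizing to $v(i)=0$ for all $i$ and $v(N)=1$.

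The next quantity is the instability that remains in the worst convex game when the best level structure of a given height is used.

\begin{definition}
For $n\geq2$ and $d\geq1$, let
$$E_d(n)=\sup_{v}\ \min_{\mathcal{L}}\ \max_{S\subseteq N}\ \frac{v(S)-\sum_{i\in S}LESD^2_i(N,v,\mathcal{L})}{\sigma(v)},$$
where $v$ ranges over the convex $n$-player games with $\sigma(v)>0$ and $\mathcal{L}$ over the level structures of height $d$.
\end{definition}

In a convex game LESD$^2$ pays each player $i$ at least $v(i)$, so $0\leq E_d(n)\leq1$. Moreover, $E_d(n)$ is non-increasing in $d$.

Finally, write $f^{(j)}$ for the $j$-th iterate of a function $f$. The Ackermann hierarchy on the positive integers and the inverse Ackermann function are given by
$$A_1(m)=2m,\qquad A_{r+1}(m)=A_r^{(m)}(1),\qquad \alpha(n)=\min\{r\geq1:A_r(r)\geq n\}.$$
Thus $A_2(m)=2^m$, and $A_3(m)$ is a tower of $m$ twos. By induction, $A_r(m)$ exceeds $m$, is strictly increasing in $m$ and is non-decreasing in $r$. Since $A_{r+1}(3)=A_r(4)>A_r(3)$, we also have $A_r(m)\geq r$ for $m\geq3$.

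\section{Bounds on the number of levels}\label{sec:bounds}

We prove two upper bounds and a lower bound, and then combine them. The first lemma makes precise the observation of Section~\ref{sec:example}: the LESD$^2$-value is close to a target if the children of each node have nearly the same slack.

\begin{lemma}\label{le:slack}
Let $(N,v)$ be a TU-game and let $x$ be its LESD$^2$-value for some tree. Let $z\in\mathbb{R}^N$ satisfy $z(N)=v(N)$, and put $h(S)=z(S)-v(S)$. For any choice of real numbers $\theta_C$,
$$\|x-z\|\leq2\sum_{C\text{ internal}}\ \sum_{B\in\sub{C}}|h(B)-\theta_C|.$$
\end{lemma}
\begin{proof}
By linearity, $z-x$ is the LESD$^2$-value of $h$. Collecting the terms of each node in Definition~\ref{def:values} gives
$$z-x=h(N)\,w^N+\sum_{C\text{ internal}}\ \sum_{B\in\sub{C}}h(B)\,(w^B-w^C).$$
Here $h(N)=0$. As $\sum_{B\in\sub{C}}(w^B-w^C)=0$, we may replace $h(B)$ by $h(B)-\theta_C$. The claim follows from $\|w^B-w^C\|\leq2$.
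\end{proof}

The next lemma is our main construction. We list the players by size and cut the list into pieces of nearly equal slack. A few pieces contain too many different sizes; we give up on them, and repeat the operation inside the others. The set $R$ in the statement will be needed only for convex games.

\begin{lemma}\label{le:tree}
Let $d\geq2$ and $m\geq4$ be integers. Let $(N,v)$ be zero-normalized and zero-monotonic, with $v(N)\leq1$ and $n\leq A_d(m)$. Let $z$ be in its core, with $z_i\leq m^{-8}$ for all $i$, and let $R\subseteq N$ satisfy $|R|\leq m^8$. Then there is a tree of height at most $d$, with every leaf of $R$ at distance at most two from the root, whose LESD$^2$-value $x$ satisfies $\|x-z\|\leq34/m$.
\end{lemma}
\begin{proof}
The hypotheses imply that $z(N)\leq1$ and that the slack $h(S)=z(S)-v(S)$ satisfies
\begin{equation}\label{eq:h}
h(i)=z_i,\qquad 0\leq h(S)\leq z(S),\qquad h(S\cup i)\leq h(S)+z_i.
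\end{equation}

\emph{Step 1: scales.} Put $U=A_d(m)$, so that $U\geq2^m\geq m^2$. Define $\hat z_i=\max\{z_i,2^{-8m}\}$ for $i\in R$ and $\hat z_i=\max\{z_i,U^{-8}\}$ for $i\notin R$. Then
\begin{equation}\label{eq:hat}
\sum_{i\in N}(\hat z_i-z_i)\leq m^82^{-8m}+U^{-7}\leq m^{-7}.
\end{equation}
The scale of player $i$ is $u_i=\hat z_i^{-1/8}$. We have $m\leq u_i\leq U$ for all $i$, and $u_i\leq2^m$ for $i\in R$. Number the players so that $u_1\leq\cdots\leq u_n$. An interval is a non-empty set $C$ of consecutive players; its least and greatest scales are denoted by $u^-(C)$ and $u^+(C)$.

For real $u\geq m$ define
$$F_1(u)=(1+1/m)\,u,\qquad F_{r+1}(u)=F_r^{(\lceil u\rceil^2)}(u).$$
Each $F_r$ is non-decreasing and satisfies $F_r(u)\geq u$. Moreover, $F_r(a)\geq A_r(a)$ for all integers $r\geq2$ and $a\geq m$. Indeed, $(1+1/m)^m\geq2$ gives $F_2(a)\geq2^a$, and inductively $F_{r+1}(a)\geq A_r^{(a)}(a)\geq A_{r+1}(a)$. Call an interval $C$ \emph{$r$-short} if $u^+(C)\leq F_r(u^-(C))$. Since $U\leq F_d(m)$, the interval $N$ is $d$-short.

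\emph{Step 2: the tree.} We build, recursively in $r$, a tree of height at most $r$ on each $r$-short interval $C$. If $C$ is $1$-short, its children are its players, and we call $C$ a \emph{homogeneous} node.

Otherwise $r\geq2$, and we call $C$ a \emph{cut} node. Put $u=u^-(C)$. Go through the players of $C$ in order, adding them to a current piece $B$. Close the piece, and start a new one, as soon as $h(B)\geq u^{-6}$ or $z(B)\geq u^{-4}$. The last piece may meet neither condition. The non-empty pieces are the children of $C$. A piece is \emph{exceptional} if
\begin{itemize}
\item[(a)] it is not $(r-1)$-short, or
\item[(b)] it is not $1$-short, and fewer than $m^2$ earlier pieces of $C$ fail to be $1$-short.
\end{itemize}
The children of an exceptional piece are its players. Every other piece is $(r-1)$-short, and we apply the construction to it with $r-1$. Starting from $N$ with $r=d$, we obtain a tree of height at most $d$ in which every internal node is homogeneous, cut or exceptional.

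\emph{Step 3: the error at one cut node.} Let $C$, $r$ and $u$ be as in Step 2. Every $i\in C$ has $z_i\leq u^{-8}$. By (\ref{eq:h}) and the closing rule, each piece $B$ satisfies
$$h(B)\leq u^{-6}+u^{-8},\qquad z(B)\leq2u^{-4}.$$
If $h(B)\geq u^{-6}$, then $z(B)\geq u^{-6}$ and $|h(B)-u^{-6}|\leq u^{-8}\leq u^{-2}z(B)$. If $h(B)<u^{-6}$, then $|h(B)-u^{-6}|\leq u^{-6}$; unless $B$ is the last piece we have $z(B)\geq u^{-4}$, and this bound is again at most $u^{-2}z(B)$. Hence, with $\theta_C=u^{-6}$,
\begin{equation}\label{eq:cut}
\sum_{B\in\sub{C}}|h(B)-\theta_C|\leq u^{-2}z(C)+u^{-6}\leq2u^{-2}.
\end{equation}
Suppose that $j\geq1$ pieces satisfy (a). Going through them in order gives $u^+(C)>F_{r-1}^{(j)}(u)$. Since $C$ is $r$-short, $j<\lceil u\rceil^2\leq2u^2$. At most $m^2\leq u^2$ pieces satisfy (b). Taking $\theta_B=0$ for each exceptional piece, we get
\begin{equation}\label{eq:exc}
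\sum_{\substack{B\in\sub{C}\\ B\text{ exceptional}}}\ \sum_{i\in B}|h(i)-\theta_B|\leq3u^2\cdot2u^{-4}=6u^{-2}.
\end{equation}

\emph{Step 4: the total error.} If a child $B$ of a cut node $C$ is itself a cut node, then it is preceded by at least $m^2$ pieces that are not $1$-short. Therefore
\begin{equation}\label{eq:jump}
u^-(B)\geq(1+1/m)^{m^2}u^-(C)\geq2^mu^-(C)>2^m.
\end{equation}
In particular, no cut node other than the root meets $R$, so the leaves of $R$ are at distance at most two from the root.

The values of $u^-$ at two distinct cut nodes differ by a factor of at least $1+1/m$. If one node is a descendant of the other, this follows from (\ref{eq:jump}). Otherwise they are disjoint intervals, and it holds because the earlier one is not $1$-short. Consequently,
$$\sum_{C\text{ cut}}u^-(C)^{-2}\leq\frac{1}{m^2}\sum_{j\geq0}\Big(1+\frac1m\Big)^{-2j}=\frac{(m+1)^2}{m^2(2m+1)}\leq\frac1m.$$
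By (\ref{eq:cut}) and (\ref{eq:exc}), the cut and exceptional nodes contribute at most $8/m$ to the double sum of Lemma~\ref{le:slack}.

For a homogeneous node $C$ take $\theta_C=u^+(C)^{-8}$. For $i\in C$ we have $\hat z_i\geq\theta_C\geq(1+1/m)^{-8}\hat z_i\geq(1-8/m)\hat z_i$, so
$$|h(i)-\theta_C|\leq(\hat z_i-z_i)+8\hat z_i/m.$$
The homogeneous nodes are pairwise disjoint. By (\ref{eq:hat}) they contribute at most $m^{-7}+8(1+m^{-7})/m\leq9/m$. Lemma~\ref{le:slack} now gives $\|x-z\|\leq2(8+9)/m$.
\end{proof}

It follows that whoever designs the level structure can obtain, approximately, any core allocation in which the individual shares of the surplus are small.

\begin{theo}\label{th:cover}
Let $m\geq4$ be an integer, let $(N,v)$ be zero-monotonic, and let $z$ be a core allocation with $z_i-v(i)\leq m^{-8}\sigma(v)$ for all $i$. If $d\geq2$ and $n\leq A_d(m)$, and in particular if $d=\alpha(n)+1$, there is a level structure $\mathcal{L}$ of height $d$ such that
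$$\|LESD^2(N,v,\mathcal{L})-z\|\leq\frac{34}{m}\,\sigma(v).$$
\end{theo}
\begin{proof}
If $\sigma(v)=0$, the game is additive and every level structure gives $z$. Otherwise, normalize the game and apply Lemma~\ref{le:tree} with $R=\emptyset$. For $a=\alpha(n)$ we have $A_{a+1}(m)=A_a(A_{a+1}(m-1))\geq A_a(a)\geq n$, so $d=a+1$ is admissible.
\end{proof}

Consider in particular the game with $v(N)=1$ and all other worths zero. Its core contains all probability vectors and its LESD$^2$-value is $w^N$. So every probability vector with coordinates at most $m^{-8}$ is within $34/m$ of the vector $w^N$ of some level structure of height $\alpha(n)+1$. This vector gives the proportions in which LED divides $v(N)$ and LESD$^3$ divides $\sigma(v)$, in any game.

A convex game need not have a core allocation with small shares. To deal with this we first merge the groups that gain much from merging, and then apply Lemma~\ref{le:tree} to the resulting unions. The merged groups are placed near the root, so the heights of the two constructions do not add up.

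\begin{theo}\label{th:upper}
Let $d\geq3$ and $m\geq4$ be integers. If $2\leq n\leq A_d(m)$, then
$$E_d(n)\leq\frac{8\ln m}{d-2}+\frac{17}{m}.$$
\end{theo}
\begin{proof}
Let $(N,v)$ be convex and zero-normalized, with $v(N)=1$. Put $L=d-2$, $\rho=m^{8/L}$ and $t_l=\rho^{-l}$, so that $t_0=1$ and $t_L=m^{-8}$. For a family $Q$ of disjoint coalitions, let
$$g(Q)=v\Big(\bigcup_{B\in Q}B\Big)-\sum_{B\in Q}v(B).$$

\emph{Step 1: the lower part of the tree.} We define partitions $\mathcal{P}_0,\ldots,\mathcal{P}_L$ of $N$ such that
\begin{equation}\label{eq:gain}
g(Q)\leq t_l(|Q|-1)\quad\text{for all non-empty }Q\subseteq\mathcal{P}_l.
\end{equation}
The partition $\mathcal{P}_0$ into singletons has this property. To obtain $\mathcal{P}_l$, start from $\mathcal{P}_{l-1}$ and, as long as some non-empty family $Q$ of current blocks has $g(Q)>t_l(|Q|-1)$, replace it by its union. Such a family has at least two members, so the process stops, and then (\ref{eq:gain}) holds. The children of $C\in\mathcal{P}_l$ are the blocks of $\mathcal{P}_{l-1}$ contained in $C$. Adding over the mergers of stage $l$ that produced $C$, we get
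\begin{equation}\label{eq:delta}
\Delta(C)\geq t_l\,(|\sub{C}|-1)\quad\text{for }C\in\mathcal{P}_l,\ 1\leq l\leq L.
\end{equation}
Write $\mathcal{P}=\mathcal{P}_L$, and let $R$ be the set of blocks of $\mathcal{P}$ with more than one player. Each of them contains the result of a merger, so its worth is at least $t_L$. By superadditivity, $|R|\leq m^8$.

\emph{Step 2: the upper part of the tree.} The game $(\mathcal{P},g)$ is convex and zero-normalized, and $g(\mathcal{P})\leq1$. We claim that it has a core allocation $y$ with $y_B\leq t_L$ for all $B$. The set of vectors $y\in[0,t_L]^{\mathcal{P}}$ with $y(Q)\geq g(Q)$ for all $Q\subseteq\mathcal{P}$ is compact, and by (\ref{eq:gain}) it contains the constant vector $t_L$. Take $y$ in this set minimizing $y(\mathcal{P})$. Every block belongs to a family $Q$ with $y(Q)=g(Q)$, since otherwise its coordinate could be lowered. By convexity, such families are closed under unions. Hence $y(\mathcal{P})=g(\mathcal{P})$, which proves the claim.

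Apply Lemma~\ref{le:tree} to $(\mathcal{P},g)$, $y$ and $R$. It gives a tree on $\mathcal{P}$ whose LESD$^2$-value $y'$ satisfies $\|y'-y\|\leq34/m$. At each leaf $B\in R$ attach the tree of height $L$ built on $B$ in Step 1. The other leaves are single players; their trees from Step 1 are paths, which we may omit. The result is a tree on $N$ of height at most $\max\{d,2+L\}=d$.

At an internal node $Q$ of the upper part, $\Delta$ is the same for $g$ and for $v$. The vector $w^Q\in\mathbb{R}^{\mathcal{P}}$ of this node becomes $\sum_{B\in\mathcal{P}}w^Q_B\,w^B$ in the whole tree. So the LESD$^2$-value of $v$ for the whole tree is
\begin{equation}\label{eq:x}
x=\sum_{l=1}^L\sum_{C\in\mathcal{P}_l}\Delta(C)\,w^C+\sum_{B\in\mathcal{P}}y'_B\,w^B.
\end{equation}

\emph{Step 3: the worth of a coalition.} Fix $S\subseteq N$. Let $b_l$ be the number of blocks of $\mathcal{P}_l$ that meet $S$, let $Q_S$ be the family of blocks of $\mathcal{P}$ that meet $S$, and put
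$$M=\sum_{l=1}^Lt_l(b_{l-1}-b_l)+g(Q_S).$$
By convexity, $g$ does not decrease when one of the disjoint coalitions is enlarged. Hence every family $Q$ of disjoint coalitions satisfies
\begin{equation}\label{eq:enlarge}
v\Big(S\cap\bigcup_{B\in Q}B\Big)-\sum_{B\in Q}v(S\cap B)\leq g(Q).
\end{equation}
For each $C\in\mathcal{P}_l$ that meets $S$, apply (\ref{eq:enlarge}) and (\ref{eq:gain}) to the children of $C$ that meet $S$. Adding over $C$ gives
$$\sum_{C\in\mathcal{P}_l}v(S\cap C)-\sum_{B\in\mathcal{P}_{l-1}}v(S\cap B)\leq t_{l-1}(b_{l-1}-b_l).$$
Now add these inequalities over $l$, together with (\ref{eq:enlarge}) for $Q_S$. Since $t_{l-1}=\rho t_l$ and $g(Q_S)\geq0$, we obtain $v(S)\leq\rho M$.

\emph{Step 4: the payoff of the coalition.} Let $D_l=b_l-\sum_{C\in\mathcal{P}_l}w^C(S)$. Then $D_l\geq0$ and $D_0=0$. By (\ref{eq:delta}) and the definition of $w^C$,
\begin{align*}
\sum_{C\in\mathcal{P}_l}\Delta(C)\,w^C(S)&\geq t_l\Big(\sum_{B\in\mathcal{P}_{l-1}}w^B(S)-\sum_{C\in\mathcal{P}_l}w^C(S)\Big)\\
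&=t_l(b_{l-1}-b_l)+t_l(D_l-D_{l-1}).
\end{align*}
Summation by parts gives
$$\sum_{l=1}^Lt_l(D_l-D_{l-1})=t_LD_L+\sum_{l=1}^{L-1}(t_l-t_{l+1})D_l\geq t_LD_L.$$
On the other hand,
$$\sum_{B\in\mathcal{P}}y_Bw^B(S)=y(Q_S)-\sum_{B\in Q_S}y_B\big(1-w^B(S)\big)\geq g(Q_S)-t_LD_L.$$
Because $y'(\mathcal{P})=y(\mathcal{P})$ and $0\leq w^B(S)\leq1$, replacing $y$ by $y'$ lowers the left-hand side by at most $\|y'-y\|/2\leq17/m$. Thus (\ref{eq:x}) yields $x(S)\geq M-17/m$. By Step 3,
$$v(S)-x(S)\leq\Big(1-\frac1\rho\Big)v(S)+\frac{17}{m}\leq\ln\rho+\frac{17}{m},$$
which is the stated bound.
\end{proof}

We turn to the lower bound. We first look for a probability vector that $d$ rounds of equal splits cannot imitate. For this purpose, vectors are indexed by the positive integers, are non-negative and have finite support. The overlap of two such vectors is
$$\omega(z,w)=\sum_i\min\{z_i,w_i\}.$$
It is non-decreasing and subadditive in each argument. Let $\mathcal{W}_0$ be the set of unit vectors, and let $\mathcal{W}_d$ be the set of arithmetic means of one or more members of $\mathcal{W}_{d-1}$ with pairwise disjoint supports. Then $\mathcal{W}_{d-1}\subseteq\mathcal{W}_d$, and $w^C\in\mathcal{W}_l$ whenever $C$ is a node at level $l$ of a level structure. Put
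$$\omega_d(z)=\sup_{w\in\mathcal{W}_d}\omega(z,w).$$
This number does not depend on the labelling of the coordinates of $z$, and it is at least $\max_iz_i$. The idea of the next proof is to mix several populations in such a way that each possible number of children of the root suits at most one of them.

\begin{lemma}\label{le:hard}
For all integers $d\geq2$ and $p\geq4$ there is a probability vector $z$ with at most $A_{d+1}(3p+1)$ non-zero coordinates such that
$$\omega_d(z)\leq\frac2p,\qquad \omega_{d-1}(z)\leq\frac{1}{p^3A_{d+1}(p)}.$$
\end{lemma}
\begin{proof}
For a positive integer $q$, let $G_d(q)$ be the least size of the support of a probability vector $z$ with $\omega_d(z)\leq1/q$, or infinity if there is none. Then $G_0(q)=q$ and $G_d(q)\geq q$.

Let $d\geq1$ and suppose that $G_{d-1}$ takes finite values. Given integers $p\geq4$ and $n_0\geq1$, define
$$n_s=G_{d-1}(p^4n_{s-1}),\qquad s=1,\ldots,p.$$
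Choose probability vectors $z^1,\ldots,z^p$ with disjoint supports of sizes $n_1,\ldots,n_p$ such that $\omega_{d-1}(z^s)\leq1/(p^4n_{s-1})$, and let $z$ be their mean. Since $n_s\geq p^4n_{s-1}$, the support of $z$ has size at most $2n_p$. By subadditivity,
\begin{equation}\label{eq:low1}
\omega_{d-1}(z)\leq\frac{1}{p^3n_0}.
\end{equation}
Let $w\in\mathcal{W}_d$ be the mean of $w^1,\ldots,w^\mu\in\mathcal{W}_{d-1}$, with disjoint supports. For every $s$,
$$\omega(z^s/p,w)\leq\min\Big\{\frac1p,\ \frac{n_s}{\mu},\ \frac{\mu}{p^4n_{s-1}}\Big\}.$$
The first bound is the total mass of $z^s/p$. The second holds because all coordinates of $w$ are at most $1/\mu$. The third follows from $\omega(z^s/p,w)\leq\sum_j\omega(z^s,w^j)$. The minimum exceeds $1/p^2$ only if $p^2n_{s-1}<\mu<p^2n_s$, which happens for at most one $s$. Therefore
\begin{equation}\label{eq:low2}
\omega_d(z)\leq\frac1p+\frac{p-1}{p^2}\leq\frac2p.
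\end{equation}

It remains to control the size of the support. We prove by induction on $d\geq1$ that
\begin{equation}\label{eq:G}
G_d(q)\leq A_{d+1}(9q^2)\quad\text{for all }q\geq2,
\end{equation}
and we obtain the lemma in the inductive step. For $d=1$, take $p=2q$ and $n_0=1$. Then $n_p=p^{4p}$ and, as $p^2\leq2^p$,
$$G_1(q)\leq2p^{4p}\leq2^{1+2p^2}\leq2^{9q^2}.$$
Now let $d\geq2$ and assume (\ref{eq:G}) for $d-1$. For any $p\geq4$, take $n_0=A_{d+1}(p)$, which is at least $p$ and at least $A_3(4)=65536$. Every integer $a\geq n_0$ satisfies $9p^8a^2\leq a^{11}\leq2^a\leq A_d(a)$. Hence
$$n_s\leq A_d(9p^8n_{s-1}^2)\leq A_d^{(2)}(n_{s-1}),\qquad 2n_p\leq A_d^{(2p+1)}(n_0)=A_{d+1}(3p+1).$$
Together with (\ref{eq:low1}) and (\ref{eq:low2}), this is the lemma for $d$. The choice $p=2q$ gives (\ref{eq:G}) for $d$, because $6q+1\leq9q^2$.
\end{proof}

We now use this vector as the distribution of traffic in the game of Section~\ref{sec:example}. Small unions create almost nothing in that game, so nearly all the money is handed out from a few large unions, and none of them can hand it to the right players.

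\begin{theo}\label{th:lower}
Let $d\geq2$ and $p\geq9$ be integers, and let $n\geq A_{d+1}(3p+1)$. There is a convex $n$-player game with $v(N)=1$ and $0<\sigma(v)\leq1$ that has the following property. For every level structure of height $d$, if $x$ is any of the four values of Definition~\ref{def:values}, then some coalition $S$ satisfies
$$v(S)-x(S)\geq1-\frac8p.$$
In particular, $E_d(n)\geq1-8/p$.
\end{theo}
\begin{proof}
Take $z$ from Lemma~\ref{le:hard}, with its support inside $N$, and let $v(S)=z(S)^2$. The marginal contribution $2z_iz(S)+z_i^2$ of a player $i\notin S$ is non-decreasing in $S$, so the game is convex. Its surplus $1-\sum_iz_i^2$ lies in $(0,1]$.

Fix a level structure of height $d$. By Definition~\ref{def:values} and superadditivity, each of the four values has the form $x=\sum_C\gamma_Cw^C$, where $C$ runs over all nodes, leaves included, and where
\begin{itemize}
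\item every coefficient $\gamma_C$ is non-negative;
\item for every node $C$, the coefficients of $C$ and of its descendants add up to at most $v(C)$.
\end{itemize}
In particular, $\gamma_C\leq1$.

Call a node $C$ light if $z(C)\leq1/p$. The light nodes whose parents are not light are pairwise disjoint, and every other light node descends from one of them. Each of them has $v(C)=z(C)^2\leq z(C)/p$. So the coefficients of all the light nodes add up to at most $1/p$. Each of the levels $0,\ldots,d-1$ has fewer than $p$ nodes that are not light, and their vectors $w^C$ belong to $\mathcal{W}_{d-1}$. The only other node is the root. By subadditivity of the overlap, Lemma~\ref{le:hard} and $A_{d+1}(p)\geq d$,
\begin{equation}\label{eq:overlap}
\omega(z,x)\leq\frac1p+dp\,\omega_{d-1}(z)+\omega_d(z)\leq\frac1p+\frac1{p^2}+\frac2p\leq\frac4p.
\end{equation}
Let $S=\{i\in N:x_i<z_i\}$. Then $\omega(z,x)=x(S)+z(N\setminus S)$, and
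$$v(S)-x(S)\geq1-2z(N\setminus S)-x(S)\geq1-2\omega(z,x)\geq1-\frac8p.$$
The last assertion follows because $\sigma(v)\leq1$.
\end{proof}

The same game shows that $A_d(m)$ cannot be replaced by $A_{d+1}(m)$ in Theorem~\ref{th:cover}. The vector $z$ is in its core, and its coordinates are at most $1/A_{d+1}(p)$. For large $p$ it therefore satisfies the hypothesis on the shares with $m=3p+1$. Yet (\ref{eq:overlap}) gives $\|x-z\|=2-2\omega(z,x)\geq2-8/p$ for every level structure of height $d$.

Our last theorem combines the bounds. The instability of convex games falls from almost the whole surplus to almost nothing within two levels.

\begin{theo}\label{th:main}
We have
$$\lim_{n\to\infty}E_{\alpha(n)}(n)=0\qquad\text{and}\qquad\lim_{n\to\infty}E_{\alpha(n)-2}(n)=1.$$
Consequently, for each fixed $\varepsilon\in(0,1)$ and all sufficiently large $n$, the least height $d$ with $E_d(n)\leq\varepsilon$ is $\alpha(n)-1$ or $\alpha(n)$. Both cases occur for infinitely many $n$.
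\end{theo}
\begin{proof}
Write $a=\alpha(n)$, which tends to infinity with $n$. For large $n$ we have $A_{a-1}(a-1)<n\leq A_a(a)$. Theorem~\ref{th:upper} with $d=m=a$ gives
$$E_a(n)\leq\frac{8\ln a}{a-2}+\frac{17}{a}.$$
Let $p$ be the integer part of $(a-2)/3$, so that $3p+1\leq a-1$. Theorem~\ref{th:lower} with $d=a-2$ gives $E_{a-2}(n)\geq1-8/p$. This proves the two limits. The statement on the least height follows because $E_d(n)$ is non-increasing in $d$.

Now let $r$ be large. If $n=A_r(r)$, then $\alpha(n)=r$, and Theorem~\ref{th:lower} with $d=r-1$ and $p$ the integer part of $(r-1)/3$ gives $E_{r-1}(n)>\varepsilon$. So the least height is $\alpha(n)$. If $n=A_r(r)+1$, then $\alpha(n)=r+1$, and Theorem~\ref{th:upper} with $d=r$ and $m=r+1$ gives $E_r(n)\leq\varepsilon$. So the least height is $\alpha(n)-1$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

We have determined, up to one level and for large $n$, the height that the LESD$^2$-value needs to be approximately stable in all convex games. For the other three values no height achieves this when the tolerance is below $1/4$. Take three players, and let a coalition earn 2 if it contains player 1, plus 1 if it also contains player 2. This game is convex and has surplus 1, and $w^N_3\geq1/4$ for every level structure. Under LED and LESD$^3$, and under LESD$^1$ when $\{1\}\in\mathcal{C}_{d-1}$, player 3 receives at least $1/4$, and this is the excess of $\{1,2\}$. Under LESD$^1$ in the remaining case, player 1 receives at most $3/2$.

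The hypotheses of the upper bounds cannot simply be dropped. In Theorem~\ref{th:upper}, a non-empty core is no substitute for convexity. In the three-player game in which $\{1,2\}$, $\{1,3\}$ and $N$ have worth 1 and the other coalitions have worth 0, every level structure leaves an excess of at least $1/4$ under LESD$^2$. In Theorem~\ref{th:cover}, the shares must be small because two players always split the surplus equally. Nor can the target be an arbitrary allocation with small shares: if $v(S)=|S|-1$ for all non-empty $S$, then $LESD^2_i=1-w^N_i$, which is in the core for every level structure.

Theorem~\ref{th:main} is asymptotic, and $\alpha(n)\leq4$ for any population of practical size. For such populations the relevant statement is Theorem~\ref{th:upper}. With $m=d$, it shows that a tolerance $\varepsilon\leq1/2$ is met with height $\max\{\alpha(n),O(\varepsilon^{-1}\ln\varepsilon^{-1})\}$. We have not tried to optimize the constants, and we do not know the best dependence on $\varepsilon$. It would also be of interest to determine the height needed when the excess of each coalition is measured against its own surplus instead of the total one.

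\section*{References}

\noindent Alon N, Kaplan H, Nivasch G, Sharir M, Smorodinsky S (2008). Weak $\varepsilon$-nets and interval chains. Journal of the ACM 55, article 28.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2024). On egalitarian values for cooperative games with level structures. arXiv:2401.16938.\newline
\noindent Argyros SA, Mercourakis S, Tsarpalias A (1998). Convex unconditionality and summability of weakly null sequences. Israel Journal of Mathematics 107, 157-193.\newline
\noindent Chan C, Al-Bashabsheh A, Zhou Q (2017). Agglomerative info-clustering. arXiv:1701.04926.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
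\noindent Heitzig J (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.\newline
\noindent Hu XF, Li DF (2021). The equal surplus division value for cooperative games with a level structure. Group Decision and Negotiation 30, 1315-1341.\newline
\noindent Narayanan H (1991). The principal lattice of partitions of a submodular function. Linear Algebra and its Applications 144, 179-216.\newline
\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
\noindent Shapley LS (1971). Cores of convex games. International Journal of Game Theory 1, 11-26.\newline
\noindent Tijs S, Branzei R, Moretti S, Norde H (2006). Obligation rules for minimum cost spanning tree situations and their monotonicity properties. European Journal of Operational Research 175, 121-134.\newline
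\noindent Winter E (1989). A value for cooperative games with levels structure of cooperation. International Journal of Game Theory 18, 227-240.

\end{document}
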